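# Tree-Based Estimation of Walk-Summable Gaussian Processes: A Sharp Logarithmic Bound for Random Semidefinite Cutting Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedded trees algorithm computes the conditional mean of a Gaussian process on a graph by solving a sequence of tree-structured problems. We determine how fast it can converge, in the worst case, when positive semidefinite cutting matrices are drawn independently from a well-chosen distribution. For every walk-summable model with $N$ nodes and state dimension at most $d$, some distribution gives the rate $1-\Omega(1/(d\log N))$, whatever the graph and the condition number. A fixed cycle of $\mathcal O(d\log N\log(dN))$ trees attains the same bound. For fixed $d$ the randomized bound is optimal: on a scalar nearest-neighbor grid, every data-independent schedule of positive semidefinite cutting matrices needs $\Omega(\log N)$ iterations to halve the worst-case mean-square error in the energy norm. For scalar models without walk-summability, the optimal worst-case randomized rate is $1-\Theta(1/N)$. The upper bounds are existence results, and we do not bound the cost of finding the cutting matrices.

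## 1 Introduction

Gaussian estimation takes linear time on a tree, but most useful models have cycles. The embedded trees (ET) algorithm of Wainwright, Sudderth and Willsky [1] adds a *cutting matrix* to the inverse covariance so that a spanning tree remains, solves the tree problem, and iterates. The main theorem of [1] proves convergence for a single positive semidefinite cutting matrix, with a rate bound that deteriorates as the model becomes ill-conditioned. Its authors observed that several trees usually do much better than one, and asked for an explanation.

This paper measures how much better several trees can do. With one tree and a semidefinite cutting matrix, the best rate can be $1-\mathcal O(1/N)$ even on a single loop. We first show that every walk-summable model of bounded state dimension admits random semidefinite cutting matrices with rate $1-\Omega(1/\log N)$, and a short deterministic cycle that does as well. We then show that the logarithm is necessary on the two-dimensional grid, the running example of [1]. Finally, we show that the worst-case randomized rate jumps to $1-\Theta(1/N)$ as soon as the walk-summability threshold is crossed.

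## 2 Estimation with embedded trees

### 2.1 Problem formulation

Let $x\sim\mathcal N(0,P)$ be Markov on a connected graph $\mathcal G$ with node set $V$, where $|V|=N$ and each state $x_v$ has dimension at most $d$. The observation $y$ is $Cx$ plus Gaussian noise of covariance $R$. Observations are local, so that $C^TR^{-1}C$ is block diagonal. The conditional mean solves
$$Q\widehat x=C^TR^{-1}y,\qquad Q\triangleq P^{-1}+C^TR^{-1}C .$$
Every positive definite $Q$ with the sparsity of $\mathcal G$ arises in this way.

A symmetric matrix is *tree-structured* if its off-diagonal blocks vanish outside the edges of some spanning tree of $\mathcal G$. A *cutting matrix* is a symmetric $K$ for which $M\triangleq Q+K$ is tree-structured and positive definite. As in [1], nothing else is required of $K$. Our cutting matrices will change the diagonal blocks and the retained edges as well as the cut edges. Given cutting matrices $K_1,K_2,\dots$, the ET iterates and their errors $e^n=\widehat x^n-\widehat x$ satisfy
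$$\widehat x^n=M_n^{-1}\big[K_n\widehat x^{n-1}+C^TR^{-1}y\big],\qquad e^n=M_n^{-1}K_ne^{n-1}.$$

We write $\mathcal E(f)=\|f\|_Q^2=f^TQf$ for the energy, $|\cdot|$ for the Euclidean norm and $\rho$ for the spectral radius. Logarithms are natural. The *support* of a vector $f$ is the set of nodes $v$ with $f(v)\ne0$.

For $K\succeq0$, put $B=Q^{1/2}M^{-1}Q^{1/2}$. Then
$$0\prec B\preceq I,\qquad Q^{1/2}e^n=(I-B_n)Q^{1/2}e^{n-1},\qquad (I-B)^2\preceq I-B. \tag{1}$$
If the $K_n$ are independent copies of a random cutting matrix $K$, the mean error is multiplied by $\mathbb E[M^{-1}K]$ at each step. We call $\rho(\mathbb E[M^{-1}K])$ the *randomized rate*. For $K\succeq0$, (1) gives
$$\rho\big(\mathbb E[M^{-1}K]\big)\le1-\alpha\quad\Longleftrightarrow\quad \mathbb E[M^{-1}]\succeq\alpha Q^{-1}. \tag{2}$$

### 2.2 Earlier convergence results

Theorem 1 of [1] shows that a fixed cutting matrix $K\succeq0$ satisfies
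$$\rho(M^{-1}K)\le\frac{\lambda_{\max}(K)}{\lambda_{\max}(K)+\lambda_{\min}(Q)} .$$
The same authors later showed that a fixed $K$ gives convergence exactly when $Q+2K\succ0$ [2]. For the walk-summable models of [3], Chandrasekaran, Johnson and Willsky [4] proved convergence for every sequence of trees obtained by deleting edges, and proposed adaptive rules for choosing them.

Bounds free of the condition number come from combinatorial preconditioning. For a graph Laplacian with $m$ edges, the condition number relative to a spanning tree is at most the total stretch of the tree, as Boman and Hendrickson observed (see [5]). The total stretch can be made $\mathcal O(m\log N)$ [6]. See [7] for reweighted trees with a few extra edges.

A standard example shows the limits of a single tree. Let $Q=L+\varepsilon I$, where $L$ is the Laplacian of the $N$-cycle. Suppose that tree-structured matrices with $Q\preceq M\preceq\kappa Q$ exist for arbitrarily small $\varepsilon$. A subsequential limit satisfies $L\preceq M\preceq\kappa L$, so it is the Laplacian of a weighted path. Indicators of arcs show that its weights are at most $2\kappa$, and the vector $(1,\dots,N)$ along the path then gives $\kappa\ge N/2$. By (2), the best single-tree rate with $K\succeq0$ is therefore $1-\mathcal O(1/N)$ for small $\varepsilon$.

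Diagonally dominant systems can be solved in nearly linear time by other methods [8, 9]. Our question concerns the ET iteration itself. We know of no published rate of the form $1-1/\operatorname{polylog}N$ for it that holds on all graphs regardless of conditioning.

### 2.3 Walk-summable models

Define the $N\times N$ matrix $W$ by $W_{vv}=0$ and $W_{uv}=\|Q_{uu}^{-1/2}Q_{uv}Q_{vv}^{-1/2}\|$, using the operator norm. We call $Q$ *walk-summable* if $\rho(W)<1$. For $d=1$ this is the definition of [3]. It covers all attractive models and all strictly diagonally dominant models.

Such models have a convenient normal form. Put $s=(I-W)^{-1}\mathbf 1>0$ and substitute $s_vQ_{vv}^{-1/2}x_v$ for $x_v$. This block diagonal congruence preserves tree structure and the semidefinite order. In the new coordinates,
$$w_{uv}\triangleq\|Q_{uv}\|=s_us_vW_{uv},\qquad Q_{vv}=\Big(s_v+\sum_{u\ne v}w_{uv}\Big)I. \tag{3}$$
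For an edge $e=uv$ with $w_e>0$, let $U=-Q_{uv}/w_e$, and define the linear isometries $J_{eu}z=(z,0)$ and $J_{ev}z=(Uz,(I-U^TU)^{1/2}z)$. Expanding the squares gives
$$\mathcal E(f)=\sum_e w_e|\nabla_ef|^2+\sum_v s_v|f(v)|^2,\qquad \nabla_ef\triangleq J_{eu}f(u)-J_{ev}f(v). \tag{4}$$
In Section 3, walk-summable models are always taken in this form.

## 3 Convergence with many trees

### 3.1 Convergence of means

**Theorem 1.** Let $Q$ be walk-summable, and set
$$\alpha=\frac1{10^4\,d\log(N+1)} .$$
There is a random positive semidefinite cutting matrix $K$, taking finitely many values and independent of the data $y$, such that
$$\alpha Q^{-1}\preceq\mathbb E[M^{-1}]\preceq Q^{-1},\qquad \rho\big(\mathbb E[M^{-1}K]\big)\le1-\alpha. \tag{5}$$
Moreover:

(a) With independent copies of $K$, every initial error satisfies $\mathbb E\|e^n\|_Q^2\le(1-\alpha)^n\|e^0\|_Q^2$.

(b) For $T=\lceil2\alpha^{-1}\log(2dN)\rceil$ there are fixed positive semidefinite cutting matrices $K_1,\dots,K_T$ such that $\mathbf A=M_T^{-1}K_T\cdots M_1^{-1}K_1$ satisfies
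$$\rho(\mathbf A)^{1/T}\le\|\mathbf A\|_Q^{1/T}\le e^{-\alpha/4}.$$

The quantity $\rho(\mathbf A)^{1/T}$ is the per-iteration rate of the cyclic algorithm considered in [1].

The proof has three steps. One tree solve can correct the error along many directions at once, provided that their supports are disjoint (Lemma 1). Directions whose supports are disjoint only in a fractional sense suffice, up to a logarithmic factor (Lemma 2). Fractional disjointness can be made exact at a constant cost (Lemma 3).

The final minimax step follows the theory of probabilistic tree embeddings [10, 11], and the passage from (5) to (a) is standard for randomized subspace correction [12]. Disjointly supported functions of low energy are also central to higher-order Cheeger inequalities [13].

### 3.2 Construction of cutting matrices

**Lemma 1.** Let $\phi_1,\dots,\phi_m$ be nonzero vectors with disjoint supports. Suppose that $Q$ is walk-summable or that $m=1$. Then there is a tree-structured $M\succeq Q$ with
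$$M^{-1}\succeq\frac13\sum_j\frac{\phi_j\phi_j^T}{\mathcal E(\phi_j)} .$$

*Proof.* Split each $\phi_j$ into its restrictions to the connected components of its support. Their energies add up to $\mathcal E(\phi_j)$, so by Cauchy–Schwarz the splitting can only increase the right side. We may thus assume that the supports $S_j$ are connected. We have
$$\mathcal E\Big(\sum_jc_j\phi_j\Big)\le2\sum_jc_j^2\,\mathcal E(\phi_j). \tag{6}$$
In the walk-summable case this holds because each term of (4) involves at most two of the vectors. If we started from one vector, it holds because its components are not adjacent.

Choose a spanning tree $\mathcal T_j$ of $S_j$ and a node $o_j\in S_j$. For $v\in S_j$ let $\ell_v(x)=\langle x_v,\phi_j(v)\rangle/|\phi_j(v)|^2$. Define symmetric matrices $D$ and $F$ by
$$x^TDx=3\sum_j\mathcal E(\phi_j)\,\ell_{o_j}(x)^2,$$
$$x^TFx=\sum_{v\notin\bigcup_jS_j}|x_v|^2+\sum_j\Big[\sum_{v\in S_j}|x_v-\ell_v(x)\phi_j(v)|^2+\sum_{uv\in\mathcal T_j}(\ell_u(x)-\ell_v(x))^2\Big].$$
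The matrix $F$ is positive semidefinite, and its kernel is the span of the $\phi_j$. By (6), $D-Q$ is positive definite on this kernel. Compactness of the unit sphere then gives $M\triangleq D+\lambda F\succ Q$ for large $\lambda$. The forest $\bigcup_j\mathcal T_j$ extends to a spanning tree of $\mathcal G$, so $M$ is tree-structured. Finally, restricting $x$ to $\ker F$ gives, for every $b$,
$$b^TM^{-1}b=\max_x\,(2b^Tx-x^TMx)\ge\sum_j\frac{(b^T\phi_j)^2}{3\,\mathcal E(\phi_j)}.\qquad\square$$

### 3.3 Fractional packing of supports

Fix a test matrix $X\succeq0$ and write $\|f\|_X=(f^TXf)^{1/2}$. Let $\operatorname{val}(f)=\|f\|_X^2/\mathcal E(f)$, with $\operatorname{val}(0)=0$. For nonempty $S\subseteq V$, let $\operatorname{val}(S)$ be the largest value of a vector supported in $S$.

**Lemma 2.** If $Q$ is walk-summable, there are weights $\nu_S\ge0$ such that
$$\sum_{S\ni v}\nu_S\le1\quad\text{for all }v,\qquad \sum_S\nu_S\operatorname{val}(S)\ge\frac{\operatorname{tr}(XQ^{-1})}{16\,d\log(N+1)} .$$

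The proof runs a heat flow whose speed is set by the dual variables, and pays for it with entropy. Gurel-Gurevich, Nachmias and Sachdeva used this device to study localization of electrical flows [14]. We combine it with dyadic truncation, a classical tool for Sobolev inequalities [15].

*Proof.* Let $\Lambda$ be any number larger than the maximum of $\sum_S\nu_S\operatorname{val}(S)$ under the stated constraints. By linear programming duality there is a strictly positive probability vector $\mu$ on $V$ with $\operatorname{val}(S)\le\Lambda\mu(S)$ for all $S$. Equivalently,
$$\|\phi\|_X^2\le\Lambda\,\mu(\operatorname{supp}\phi)\,\mathcal E(\phi)\qquad\text{for all }\phi. \tag{7}$$
It suffices to prove $\operatorname{tr}(XQ^{-1})\le16\Lambda d\log(N+1)$.

*Heat flow.* Let $D_\mu$ be block diagonal with blocks $\mu_vI$. For a node $a$ and a coordinate $j$ of its state, let $\delta_{a,j}$ be the corresponding unit vector, and set
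$$f_t^{a,j}=\exp(-tD_\mu^{-1}Q)\,D_\mu^{-1}\delta_{a,j}.$$
Then $\sum_{a,j}\mu_af_t^{a,j}(f_t^{a,j})^T=\exp(-2tD_\mu^{-1}Q)D_\mu^{-1}$, whose integral over $t\ge0$ is $Q^{-1}/2$. Hence
$$\operatorname{tr}(XQ^{-1})=2\sum_{a,j}\mu_a\int_0^\infty\|f_t^{a,j}\|_X^2\,dt. \tag{8}$$
By (3), for small $\eta>0$ the matrix $I-\eta D_\mu^{-1}Q$ does not increase the norm $\sum_v\mu_v|f(v)|$. The exponential is a limit of powers of such matrices, so
$$\sum_v\mu_v|f_t^{a,j}(v)|\le1. \tag{9}$$

*Truncation.* For $r\ge0$ and $i=0,1,\dots$, put
$$\psi_i(r)=\min(1+r,2^{i+1})-\min(1+r,2^i).$$
Thus $0\le\psi_i\le2^i$ and $\sum_i\psi_i(r)=r$. On any Euclidean space define
$$\Psi_i(z)=\psi_i(|z|)\frac z{|z|},\qquad\Gamma(z)=\log(1+|z|)\frac z{|z|},$$
both equal to $0$ at $z=0$. We claim that
$$\sum_i2^{-i}|\Psi_i(z)-\Psi_i(z')|^2\le2\,\langle z-z',\Gamma(z)-\Gamma(z')\rangle. \tag{10}$$

Consider a point of norm $r$ with $2^l<1+r<2^{l+1}$. There the Jacobian $\Psi_i'$ has radial eigenvalue $\mathbf 1[i=l]$ and tangential eigenvalue $\psi_i(r)/r$. So $\sum_i2^{-i}(\Psi_i')^2$ has radial eigenvalue $2^{-l}$ and tangential eigenvalue at most $\min(1,1/r)$. Both are at most $2/(1+r)$. The eigenvalues of $\Gamma'$ are $1/(1+r)$ and $\log(1+r)/r\ge1/(1+r)$. Therefore $\sum_i2^{-i}(\Psi_i')^2\preceq2\Gamma'$. For $z\neq z'$ this holds at all but finitely many points of the segment from $z'$ to $z$. Integrating along the segment and using Cauchy–Schwarz proves (10).

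Let $f=f_t^{a,j}$, and apply these maps node by node. The vectors $\phi_i=\Psi_i(f)$ sum to $f$. The maps commute with linear isometries, so (4) and (10) give
$$\sum_i2^{-i}\mathcal E(\phi_i)\le2\,\Gamma(f)^TQf.$$
The support of $\phi_i$ is $\{v:1+|f(v)|>2^i\}$, so (9) gives
$$\sum_i2^i\mu(\operatorname{supp}\phi_i)\le2\sum_v\mu_v(1+|f(v)|)\le4.$$
By the triangle inequality, (7) and Cauchy–Schwarz,
$$\|f\|_X^2\le\Lambda\Big(\sum_i\sqrt{\mu(\operatorname{supp}\phi_i)\,\mathcal E(\phi_i)}\Big)^2\le8\Lambda\,\Gamma(f)^TQf. \tag{11}$$

*Entropy.* Let $\Phi(r)=(1+r)\log(1+r)-r\ge0$ and $H(t)=\sum_v\mu_v\Phi(|f_t^{a,j}(v)|)$. The gradient of $z\mapsto\Phi(|z|)$ is $\Gamma$, so $H'(t)=-\Gamma(f)^TQf$. Also
$$H(0)=(1+\mu_a)\log(1+1/\mu_a)-1\le\log(1+1/\mu_a).$$
Integrating (11), substituting in (8) and applying Jensen's inequality, we obtain
$$\operatorname{tr}(XQ^{-1})\le16\Lambda d\sum_a\mu_a\log(1+1/\mu_a)\le16\Lambda d\log(N+1).\qquad\square$$

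### 3.4 Removal of overlaps

Suppose that we sample vectors with the weights of Lemma 2. Their supports will overlap, and setting a vector to zero on an overlap may increase its energy without bound. We instead resolve conflicts separately at each amplitude level, with a weight that removes all bias. Sampling followed by conflict resolution is the pattern of contention resolution schemes [16]. Here the energy must be controlled as well.

**Lemma 3.** Let $Q$ be walk-summable. Let $f_1,\dots,f_m$ be nonzero vectors, and let $p_1,\dots,p_m\ge0$ satisfy $\sum_{j:f_j(v)\ne0}p_j\le\frac12$ at every node $v$. Then there are random vectors $g_1,\dots,g_m$, whose supports are always disjoint, such that
$$\mathbb Eg_j=p_jf_j,\qquad\mathbb E\sum_j\mathcal E(g_j)\le84\sum_jp_j\,\mathcal E(f_j).$$

*Proof.* Let $\xi_j$ be independent Bernoulli variables with means $p_j$, and call $j$ *active* if $\xi_j=1$. For an index set $A$ with $\sum_{l\in A}p_l\le\frac12$, define
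$$\theta_j(A)=\frac{\mathbf 1[\,j\text{ is the only active element of }A\,]}{\prod_{l\in A\setminus\{j\}}(1-p_l)} .$$
The denominator is at least $\frac12$, and $\mathbb E\theta_j(A)=p_j\mathbf 1[j\in A]$. Any two such sets satisfy
$$\sum_j|\theta_j(A)-\theta_j(A')|\le4\sum_{l\in A\triangle A'}(\xi_l+p_l). \tag{12}$$
Indeed, the left side is at most $4$, which settles the case where $A\triangle A'$ has an active element. Otherwise $A$ and $A'$ have the same active elements, and at most one $j$ contributes. Its two denominators are at least $\frac12$ and differ by at most $\sum_{l\in A\triangle A'}p_l$, which gives (12).

For $z\ge0$ let $A_v(z)=\{l:|f_l(v)|>z\}$. Set
$$\gamma_j(v)=\int_0^\infty\theta_j(A_v(z))\,dz,\qquad g_j(v)=\gamma_j(v)\frac{f_j(v)}{|f_j(v)|},$$
with $g_j(v)=0$ where $f_j(v)=0$. Then $\mathbb E\gamma_j(v)=p_j|f_j(v)|$, so $\mathbb Eg_j=p_jf_j$. Also $g_j(v)$ is $f_j(v)$ times a number in $[0,2\xi_j]$. If $g_j(v)\neq0$, then $j$ is active and $|f_j(v)|>|f_l(v)|$ for every other active $l$. The supports are therefore disjoint.

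Fix an edge $e=uv$ and let $\Delta_l=\big||f_l(u)|-|f_l(v)|\big|\le|\nabla_ef_l|$. The levels $z$ with $l\in A_u(z)\triangle A_v(z)$ form an interval of length $\Delta_l$. Integrating (12) gives
$$\sum_j|\gamma_j(u)-\gamma_j(v)|\le4\sum_l(\xi_l+p_l)\Delta_l .$$
Since $\sum_{l:\Delta_l>0}p_l\le1$, independence and Cauchy–Schwarz give
$$\mathbb E\sum_j(\gamma_j(u)-\gamma_j(v))^2\le16\Big[\sum_lp_l\Delta_l^2+4\Big(\sum_lp_l\Delta_l\Big)^2\Big]\le80\sum_lp_l|\nabla_ef_l|^2 .$$

Now use the identity $|a-b|^2=(|a|-|b|)^2+2(|a||b|-\langle a,b\rangle)$. Its last term is nonnegative and positively homogeneous in each of $a$ and $b$. Hence
$$|\nabla_eg_j|^2\le(\gamma_j(u)-\gamma_j(v))^2+4\xi_j|\nabla_ef_j|^2 ,$$
and so $\mathbb E\sum_j|\nabla_eg_j|^2\le84\sum_jp_j|\nabla_ef_j|^2$. At each node, $\mathbb E|g_j(v)|^2\le4p_j|f_j(v)|^2$. Summing the terms of (4) completes the proof. $\square$

### 3.5 Proof of Theorem 1

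Fix a nonzero $X\succeq0$, take the weights of Lemma 2, and put $Z=\sum_S\nu_S\operatorname{val}(S)$. For each $S$ of positive value choose a maximizer $f_S$, scaled so that $\mathcal E(f_S)=\operatorname{val}(S)$. Then $\|f_S\|_X=\operatorname{val}(S)$ as well. Lemma 3 with $p_S=\nu_S/2$, together with Jensen's inequality, gives
$$\mathbb E\sum_S\|g_S\|_X\ge Z/2,\qquad\mathbb E\sum_S\mathcal E(g_S)\le42Z.$$
Every vector $g$ and number $t$ satisfy $\operatorname{val}(g)\ge2t\|g\|_X-t^2\mathcal E(g)$. Taking $t=1/84$ gives $\mathbb E\sum_S\operatorname{val}(g_S)\ge Z/168$. Some disjointly supported family therefore has total value at least $\beta\operatorname{tr}(XQ^{-1})$, where $\beta=1/(2688\,d\log(N+1))$.

Consider all matrices $\sum_j\phi_j\phi_j^T$ in which the $\phi_j$ have disjoint supports and unit energy. They form a compact set, whose convex hull we denote by $\mathcal Y$. We have shown that
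$$\min_{X\succeq0,\ \operatorname{tr}(XQ^{-1})=1}\ \max_{Y\in\mathcal Y}\ \operatorname{tr}(XY)\ge\beta .$$
By the minimax theorem, one $Y\in\mathcal Y$ works for every $X$, which means $Y\succeq\beta Q^{-1}$. Write $Y$ as a finite convex combination and apply Lemma 1 to each term. This gives a random tree-structured $M\succeq Q$ with $\mathbb E[M^{-1}]\succeq(\beta/3)Q^{-1}\succeq\alpha Q^{-1}$. With (2), this proves (5).

By (1), $\mathbb E(I-B)^2\preceq(1-\alpha)I$. Conditioning on the earlier steps gives (a). Applying (a) to a $Q$-orthonormal basis gives
$$\mathbb E\|(I-B_T)\cdots(I-B_1)\|_F^2\le dNe^{-\alpha T}\le e^{-\alpha T/2}.$$
Some realization thus has $\|\mathbf A\|_Q\le e^{-\alpha T/4}$, which is (b). $\square$

## 4 Limits of tree-based estimation

### 4.1 The nearest-neighbor grid

Let $V=\{1,\dots,n\}^2$ with $N=n^2\ge4$. Take scalar states, with $Q_{vv}=4$ and $Q_{uv}=-1$ for neighbors. This model is walk-summable, since $\rho(W)=\cos(\pi/(n+1))$.

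**Theorem 2.** There is an absolute constant $c$ for which this model has the following properties.

(a) Every random cutting matrix that satisfies $Q+2K\succeq0$ almost surely has
$$\rho\big(\mathbb E[M^{-1}K]\big)\ge1-\frac c{\log N}.$$

(b) Let $K_1,\dots,K_T$ be positive semidefinite cutting matrices, deterministic or with any joint distribution, chosen without reference to the initial error. Then some $e^0\ne0$ has
$$\mathbb E\|e^T\|_Q^2\ge\Big(1-\frac{cT}{\log N}\Big)\|e^0\|_Q^2 .$$

By the criterion of [2], part (a) also covers every indefinite cutting matrix that converges when used alone.

The obstruction has a statistical meaning. The average error variance on the grid grows like $\log N$, but a tree model with a smaller covariance matrix has bounded average variance.

**Proposition 1.** For the grid model, every tree-structured $M\succeq Q$ satisfies $\operatorname{tr}M^{-1}\le3\cdot10^6N$.

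*Proof.* Extend all functions on $V$ by zero to $\mathbb Z^2$. In this proof $\nabla_ef=f(u)-f(v)$, where $e=uv$ ranges over the at most $4N$ lattice edges that touch $V$. Thus $\mathcal E(f)=\sum_e(\nabla_ef)^2$. We use the classical Sobolev inequality
$$\|f\|_2\le\frac14\sum_e|\nabla_ef|. \tag{13}$$
To verify it, bound $|f(v)|$ by half the variation of $f$ along its row, and also by half the variation along its column. Multiply the bounds, sum over $v$, and use the arithmetic–geometric mean inequality.

*Coordinates on the tree.* By adding a small multiple of the tree Laplacian to $M$ and passing to the limit, we may assume that $M_{uv}\ne0$ on every tree edge. Root the tree. Let $v^-$ be the parent of $v$, and let $V_w$ consist of $w$ and its descendants.

In the Gaussian model with inverse covariance $M$, each non-root variable is a nonzero multiple of its parent plus independent noise. Let $h(v)\ne0$ be the product of these multipliers from the root to $v$. Dividing each variable by $h(v)$ gives a process with independent increments, of variances $r_v>0$. Hence, for every function $g$,
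$$(hg)^TM(hg)=\sum_v\frac{(g(v)-g(v^-))^2}{r_v},\qquad\operatorname{tr}M^{-1}=\sum_wr_wm_w, \tag{14}$$
where $m_w=\sum_{v\in V_w}h(v)^2$, and $g(v^-)=0$ at the root.

Delete each tree edge whose endpoints have different values of $\lfloor\log_2m_w\rfloor$, and call the remaining components *segments*. The masses $m_w$ decrease away from the root, and no node has two children in its own dyadic range. So each segment is a descending path. For a segment $\sigma$, let $m_\sigma$ be the power of two with $m_\sigma\le m_w<2m_\sigma$ on $\sigma$, and put
$$r_\sigma=\sum_{w\in\sigma}r_w,\qquad\beta_\sigma=r_\sigma\sqrt{m_\sigma},\qquad\tau=\sum_\sigma r_\sigma m_\sigma .$$
Then $\operatorname{tr}M^{-1}\le2\tau$.

*Test functions.* Define
$$g_\sigma=\frac1{r_\sigma}\sum_{w\in\sigma}r_w\mathbf 1_{V_w},\qquad a_\sigma=\min(2g_\sigma,1),\qquad b_\sigma=\max(2g_\sigma-1,0).$$
By (14) and $Q\preceq M$, both $\mathcal E(ha_\sigma)$ and $\mathcal E(hb_\sigma)$ are at most $4/r_\sigma$. Put
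$$D_e=\max_\sigma\beta_\sigma\big(|\nabla_e(ha_\sigma)|+|\nabla_e(hb_\sigma)|\big).$$
It follows that $\sum_eD_e^2\le16\tau$, and so
$$\sum_eD_e\le8\sqrt{N\tau}. \tag{15}$$

*Random level sets.* Choose $\theta$ uniformly in $[\frac12,1]$ and let $S_\sigma=\{g_\sigma\ge\theta\}$. This set equals $V_w$ for some $w\in\sigma$. Moreover $a_\sigma=1$ on $S_\sigma$, and $\Pr(v\in S_\sigma)=b_\sigma(v)$. We claim that every lattice edge $e=uv$ satisfies
$$\mathbb E\max_\sigma\beta_\sigma|\nabla_e(h\mathbf 1_{S_\sigma})|\le3D_e. \tag{16}$$

Suppose first that $g_\sigma(u)=g_\sigma(v)$, or that one of the two is zero. Then $|\nabla_e(h\mathbf 1_{S_\sigma})|$ is either $0$ or $|\nabla_e(ha_\sigma)|$. The maximum over all such segments is therefore at most $D_e$.

Any other segment contains both a common ancestor of $u$ and $v$ and an ancestor of only one of them, where a node counts as its own ancestor. It then contains their lowest common ancestor, so there is at most one such segment. For it, say $b_\sigma(u)\ge b_\sigma(v)$. Then
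$$\begin{aligned}\mathbb E|\nabla_e(h\mathbf 1_{S_\sigma})|&=b_\sigma(v)|h(u)-h(v)|+(b_\sigma(u)-b_\sigma(v))|h(u)|\\&\le2b_\sigma(v)|h(u)-h(v)|+|\nabla_e(hb_\sigma)|\\&\le2|\nabla_e(ha_\sigma)|+|\nabla_e(hb_\sigma)|.\end{aligned}$$
The last step holds because $b_\sigma(v)>0$ forces $a_\sigma(u)=a_\sigma(v)=1$. This segment contributes at most $2D_e$, which proves (16).

*Making the sets disjoint.* Fix $\theta$. For each integer $k$, let $\Sigma_k$ be the set of segments with $2^k\le\beta_\sigma<2^{k+1}$. The sets $S_\sigma$ with $\sigma\in\Sigma_k$ are distinct, and any two are nested or disjoint. Let $O_\sigma$ consist of the nodes for which $S_\sigma$ is the smallest of these sets containing them. Summing over the $\sigma'\in\Sigma_k$ with $S_{\sigma'}\subseteq S_\sigma$, we have
$$m_\sigma\le\sum_{\sigma'}\|h\mathbf 1_{O_{\sigma'}}\|_2^2\le\sum_{\sigma'}\sqrt{2m_{\sigma'}}\,\|h\mathbf 1_{O_{\sigma'}}\|_2 .$$
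For fixed $\sigma'$, the segments $\sigma$ with $S_\sigma\supseteq S_{\sigma'}$ all meet one path to the root. Their values $m_\sigma\ge m_{\sigma'}$ are thus distinct powers of two. Divide by $\sqrt{m_\sigma}$ and sum over $\sigma$. Since $\sqrt2\sum_{i\ge0}2^{-i/2}<5$, inequality (13) gives
$$\sum_{\sigma\in\Sigma_k}\sqrt{m_\sigma}\le5\sum_{\sigma\in\Sigma_k}\|h\mathbf 1_{O_\sigma}\|_2\le\frac54\sum_e\sum_{\sigma\in\Sigma_k}|\nabla_e(h\mathbf 1_{O_\sigma})|. \tag{17}$$

Fix $e=uv$, and let $G_k(e)=\max_{\sigma\in\Sigma_k}|\nabla_e(h\mathbf 1_{S_\sigma})|$, or $0$ if $\Sigma_k$ is empty. We check that the inner sum on the right of (17) is at most $3G_k(e)$.

- If none of the sets separates $u$ from $v$, the sum equals $G_k(e)$.
- Suppose some set contains $u$ but not $v$. Then $|h(u)|\le G_k(e)$. If $v$ lies in any of the sets, then $|h(v)|$ or $|h(u)-h(v)|$ is at most $G_k(e)$, so $|h(v)|\le2G_k(e)$. Each node lies in at most one $O_\sigma$, so the sum is at most $3G_k(e)$.

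*Summing over $k$.* As $k$ varies, $G_k(e)$ takes at most three nonzero values, namely $|h(u)|$, $|h(v)|$ and $|h(u)-h(v)|$. Summing a geometric series for each value gives
$$\sum_k2^kG_k(e)\le6\max_\sigma\beta_\sigma|\nabla_e(h\mathbf 1_{S_\sigma})|.$$
Combining this with (17),
$$\tau=\sum_\sigma\beta_\sigma\sqrt{m_\sigma}\le\frac{15}2\sum_e\sum_k2^kG_k(e)\le45\sum_e\max_\sigma\beta_\sigma|\nabla_e(h\mathbf 1_{S_\sigma})|.$$
Taking expectations and using (16) and (15) gives $\tau\le1080\sqrt{N\tau}$. Hence $\operatorname{tr}M^{-1}\le2\cdot1080^2N\le3\cdot10^6N$. $\square$

*Proof of Theorem 2.* For $1\le i,j\le n$, the eigenvalues of $Q$ are
$$4\sin^2\frac{\pi i}{2(n+1)}+4\sin^2\frac{\pi j}{2(n+1)}\le\frac{\pi^2(i^2+j^2)}N.$$
Grouping them by $\max(i,j)$ gives $\operatorname{tr}Q^{-1}\ge N\log N/(4\pi^2)$. By Proposition 1, there is an absolute constant $c_0$ such that every tree-structured $M\succeq Q$ satisfies
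$$\operatorname{tr}M^{-1}\le\frac{c_0}{\log N}\operatorname{tr}Q^{-1}. \tag{18}$$

For (a), let $\lambda$ be the smallest eigenvalue of $\mathbb E[M^{-1}]Q$, so that $\lambda Q^{-1}\preceq\mathbb E[M^{-1}]$. Taking traces and applying (18) to $2M\succeq Q$ gives $\lambda\le2c_0/\log N$. The claim follows because $1-\lambda$ is an eigenvalue of $\mathbb E[M^{-1}K]$.

For (b), fix a realization. Put $Y_0=Q^{-1/2}$ and $Y_t=(I-B_t)Y_{t-1}$, and use the Frobenius inner product. Let $q=\|Y_T\|_F/\|Y_0\|_F\le1$ and $\eta=c_0T/\log N$. By (18) and (1),
$$\sum_t\langle Y_0,B_tY_0\rangle\le\eta\|Y_0\|_F^2,\qquad\sum_t\langle Y_{t-1},B_tY_{t-1}\rangle\le(1-q^2)\|Y_0\|_F^2 .$$
Cauchy–Schwarz now gives
$$(1-q)\|Y_0\|_F^2\le\langle Y_0,Y_0-Y_T\rangle=\sum_t\langle Y_0,B_tY_{t-1}\rangle\le\sqrt{\eta(1-q^2)}\,\|Y_0\|_F^2 .$$
Thus $1-q\le2\eta$, and $q^2\ge1-4\eta$. The columns of $Y_T$ are the vectors $Q^{1/2}e^T$ obtained when $e^0$ runs over the columns of $Q^{-1}$. After taking expectations, one of these initial errors satisfies (b). Both parts hold with $c=4c_0$. $\square$

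### 4.2 Models that are not walk-summable

A rate independent of the condition number exists for every model, but the logarithmic bound ends at the walk-summability threshold.

**Proposition 2.** (a) Every model has a random positive semidefinite cutting matrix with randomized rate at most $1-1/(3dN)$.

(b) For every $\delta>0$ and every $N$ divisible by $4$, there is a scalar model on the complete graph with $\rho(W)<1+\delta$ in which every random positive semidefinite cutting matrix has randomized rate at least $1-5/N$.

*Proof.* For (a), a $Q$-orthonormal basis has at most $dN$ elements and satisfies $\sum_j\phi_j\phi_j^T=Q^{-1}$. Choose one element uniformly, apply Lemma 1 with $m=1$, and use (2).

For (b), write $N=4k$. Let $\mathcal U\subset\mathbb R^{2k}$ consist of the values at $1,\dots,2k$ of the polynomials of degree less than $k$. Let $Q_0$ be the matrix of the form
$$|x-x'|^2+\eta\operatorname{dist}(x,\mathcal U)^2,\qquad(x,x')\in\mathbb R^{2k}\times\mathbb R^{2k},$$
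and let $Q=Q_0+\varepsilon I$. At $\eta=\varepsilon=0$ we have $\rho(W)=1$. By continuity we can fix $\eta>0$ so that $\rho(W)<1+\delta$ for all small $\varepsilon$.

The kernel of $Q_0$ has dimension $k$, so $\operatorname{tr}Q^{-1}\ge k/\varepsilon$. Each nonzero vector in this kernel has more than $N/2$ nonzero entries. Hence all principal submatrices of $Q_0$ of order at most $N/2$ dominate $\lambda I$, for some $\lambda>0$ independent of $\varepsilon$.

Let $M\succeq Q$ be tree-structured. Its tree has a node whose removal leaves components of at most $N/2$ nodes. Deleting that row and column leaves a block diagonal matrix $M'\succeq\lambda I$. By block inversion, $M^{-1}$ is $(M')^{-1}$, padded with zeros, plus a positive semidefinite matrix of rank one. The latter is dominated by $M^{-1}\preceq\varepsilon^{-1}I$. For small $\varepsilon$ it follows that
$$\operatorname{tr}M^{-1}\le\frac N\lambda+\frac1\varepsilon\le\frac5N\operatorname{tr}Q^{-1}.$$
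Taking traces in (2) proves (b). $\square$

## 5 Discussion

For scalar models and positive semidefinite cutting matrices, the optimal worst-case randomized rate of the ET algorithm is $1-\Theta(1/\log N)$ under walk-summability and $1-\Theta(1/N)$ without it. In the walk-summable case, changing the tree between iterations reduces the worst-case number of iterations needed to halve the mean-square error from $\Omega(N)$ to $\Theta(\log N)$. This gives a quantitative answer, for that class, to the question about multiple trees raised in [1].

Several questions remain. The cutting matrices of Theorem 1 serve every observation vector, but we have not bounded the cost of computing them or the size of their entries, and the constants are not optimized. For fixed $d$, the worst-case length of the shortest deterministic schedule of semidefinite cuts that halves every error lies between $\Omega(\log N)$ and $\mathcal O(\log^2N)$. Theorem 2 does not bound the asymptotic rate of long deterministic cycles, and it does not cover arbitrary schedules of indefinite cutting matrices. Finally, we do not know whether the factor $d$ in Theorem 1 is needed.
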